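# Depth removes the phase transition of multi-head continual learning in ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with a separate readout for each task can protect old tasks by changing its shared weights as little as possible. Shan, Li and Sompolinsky predicted that such a network has a phase transition in the load $\alpha=P/N>1$, the ratio of examples per task to width. Below a critical load, it retains the old task but overfits the new one catastrophically. Above it, the network forgets and generalizes. Here we give a rigorous theory of this problem for ReLU networks with a teacher-generated first task. With one hidden layer, centered orthogonal inputs and sufficiently similar tasks, we prove that the transition occurs at the predicted load. With two or more hidden layers, we prove that it is absent. A vanishing fraction of the neurons can raise their thresholds and store arbitrary labels with a squared weight change of $O(N/\log N)$, whereas the predicted solution needs order $N$. Consequently, at every load above one and every imperfect task similarity, the old task is retained up to an output offset and the new readout diverges. When the lower layers are infinitely wide, we prove that the test error also diverges. The same failure occurs with one hidden layer if the inputs share a common component.

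## 1 Introduction

Animals add skills throughout life while keeping most of their old ones. Artificial networks find this kind of continual learning (CL) difficult, because training on a new task tends to erase earlier ones [1]. Two standard remedies are to give every task its own readout ("multi-head" CL) and to penalize changes of the shared weights [2]. If the width $N$ exceeds the number $P$ of examples per task, the new readout can do all the work. At load $\alpha=P/N>1$, the shared representation has to change.

Shan, Li and Sompolinsky [3] analyzed this case with the replica method. For a strong penalty they found two regimes.

- In the *overfitting regime*, $1<\alpha<\alpha_c$, there is no forgetting, but the new readout and the new test error diverge. They named this catastrophic anterograde interference.
- In the *generalization regime*, $\alpha>\alpha_c$, forgetting is positive, and the readout and test error are finite.

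They located the boundary at $\alpha_c=\gamma_{\rm sim}^{-2}$, where $\gamma_{\rm sim}$ is an order parameter (OP) measuring task similarity. Their calculation treats one hidden layer and uses a Gaussian approximation. Their simulations suggested that the picture extends to deeper networks. This leaves two questions. Does a nonlinear network really have the transition? If so, does it survive depth?

In this work we answer the first question positively and the second negatively (Table 1). The Gaussian approximation describes a small change spread over all neurons. A deep ReLU network has a cheaper option. Its activities have a nonzero mean, so one inexpensive weight change shifts a neuron's threshold on all examples at once. Neurons with high thresholds are very sensitive relative to their variability, and a few of them can store an entire task. This alternative removes the generalization regime.

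**Table 1.** Results for $\alpha>1$. The OP $\gamma$ is defined in Eq. (3).

| Network | Squared weight change | Critical load | Quantity proved to diverge for $\alpha<\alpha_c$ |
|---|---|---|---|
| One hidden layer, centered inputs | order $N$ | $\gamma^{-2}$, for $\gamma>1/2$ | readout and test error |
| $L\ge2$ hidden layers of equal width | $O(N/\log N)$ | $\infty$ | readout |
| $L\ge2$, infinitely wide lower layers | $O(N/\log N)$ | $\infty$ | readout and test error |
| One hidden layer, inputs with a common component | $O(N/\log N)$ | $\infty$ | readout and test error |

## 2 Gibbs Framework and the Minimum-Perturbation Limit

The network has $L$ hidden layers of width $N$ and no explicit biases:
$$\psi^0(x)=x,\qquad \psi^l(x)=\frac{\phi(W^l\psi^{l-1}(x))}{\sqrt N},\qquad f(W,a;x)=a\cdot\psi^L(x).$$
Here $\phi(t)=\sqrt2\max(t,0)$. By homogeneity, the factor $\sqrt2$ only fixes units. We take $P/N\to\alpha\in(1,\infty)$ with $L$ fixed, and write "whp" for "with probability tending to one".

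After the first task, the hidden weights $W_1$ and the readout $a_1$ have independent standard Gaussian entries, and $Y_1=f(W_1,a_1;X_1)$. This is exactly the law of a Gibbs sample when the first labels come from a teacher drawn from the prior.

The second task $(X_2,Y_2)$ gets a new readout. The Gibbs measure of [3] has density proportional to
$$\exp\Big(-\tfrac\beta2\|f(W,a;X_2)-Y_2\|^2-\tfrac12\|W\|^2-\tfrac12\|a\|^2-\tfrac\lambda2\|W-W_1\|^2\Big).\tag{1}$$
The transition was predicted for $\beta,\lambda\to\infty$, which [3] interprets as interpolation with the smallest weight change. We therefore define
$$\mathcal D(y)=\inf\{\|W-W_1\|^2:\ f(W,a;X_2)=y\text{ for some }a\}.$$
The infimum need not be attained. A *minimum-perturbation solution* is any $(W_2,a_2)$ that interpolates $Y_2$ at cost $\|W_2-W_1\|^2\le\mathcal D(Y_2)+N/\log^2N$. Our theorems hold for all such solutions simultaneously.

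Let $\Pi=I-\mathbf1\mathbf1^\top/P$ center a vector across examples. We measure forgetting up to one additive constant:
$$F=P^{-1}\|\Pi(f(W_2,a_1;X_1)-Y_1)\|^2 .$$

We study two settings.

**Equal-width model (E).** Here $L\ge2$ and all layers are plastic. The inputs of each task are deterministic unit vectors with $\|X_t\|_{\rm op}\le C$ and $|x_\mu\cdot x_{\mu'}|\le N^{-1/4}$ for $\mu\ne\mu'$. Random unit vectors in dimension at least proportional to $P$ qualify whp. The relation between $X_1$ and $X_2$ is arbitrary.

**Reduced model (R).** Both tasks use the same inputs. The $P\times N$ matrix of preactivations of the last hidden layer, and the cost of changing it, are
$$Z+\Delta+\mathbf1b^\top,\qquad \|W-W_1\|^2=\|\Delta\|_F^2+\theta\|b-b^0\|^2 .\tag{2}$$
The entries $Z_{\mu i}\sim\mathcal N(0,1)$ and $b^0_i\sim\mathcal N(0,\kappa^2)$ are independent, and $\theta>0$. After task 1, $(\Delta,b)=(0,b^0)$. When $\kappa=0$ we fix $b=0$. On a test input, the preactivations are $\xi_i+b_i$ with independent standard Gaussians $\xi_i$.

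Model R describes two architectures.

1. One hidden layer with inputs $u_\mu+\kappa u_0$, where $u_0,u_1,\dots$ are orthonormal and $\theta=\kappa^{-2}$.
2. Any depth $L\ge2$ with orthonormal inputs, where the layers below the last are infinitely wide and treated in the standard tangent-kernel limit [4]. The covariance kernel and the tangent kernel then each have the form $c_0I+c_1\mathbf1\mathbf1^\top$ with $c_0,c_1>0$. After rescaling, this gives Eq. (2) with $\kappa>0$.

In both cases, test inputs are the remaining members of an infinite orthonormal family.

In model R we take $Y_2=\rho Y_1+\sigma g$, with $\sigma>0$ and $g$ an independent standard Gaussian vector. Let $\nu(b)={\rm Var}\,\phi(\xi+b)$ and $\bar\nu=\mathbb E\nu(b^0_i)$. The similarity OP of [3], in the squared-cosine form derived in its supplement, is the squared correlation between the two label vectors:
$$\gamma=\frac{\bar\nu\rho^2}{\bar\nu\rho^2+\sigma^2}.\tag{3}$$
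The variance of the new predictor over test inputs is
$$V=\frac1N\sum_i a_{2,i}^2\,\nu(b_i).$$
If $V\to\infty$, the test error diverges for any test labels with bounded second moment.

## 3 Shallow Networks with Centered Inputs

We first confirm the predicted transition in a ReLU network. Here $\bar\nu=1-1/\pi$.

**Theorem 1.** *Consider model R with $\kappa=0$. Assume $\gamma>1/2$ or $\alpha<4$, and let $\alpha_c=\gamma^{-2}$. The following hold in probability.*

*(a) If $\alpha<\alpha_c$, then $\mathcal D(Y_2)/N\to\bar\nu(\sqrt\alpha-1)^2$, and $V=\bar\nu\|a_2\|^2/N\to\infty$.*

*(b) If $\alpha>\alpha_c$, then $\mathcal D(Y_2)/N\to\bar\nu(1-\gamma)(\alpha-1/\gamma)$, and $V$ stays bounded.*

The transition is spectral. For a readout spread over many neurons, the cost is a Rayleigh quotient. Its minimum separates from the Marchenko–Pastur edge at $\alpha_c$. The assumption on $(\alpha,\gamma)$ lets us exclude readouts concentrated on a few neurons (SI 6).

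## 4 Deep Networks

### 4.1 Sparse Storage Undercuts the Gaussian Solution

Consider a neuron whose threshold lies $t$ standard deviations above its mean input. The ratio of its mean squared slope to its output variance is of order $t^2$. A population of such neurons can therefore correct an order-one error on one example at cost $O(1/t^2)$. A population of size $N^c$, with $0<c<1$, can afford $t^2\asymp\log N$ and still respond to every example.

**Theorem 2.** *Consider model E, or model R with $\kappa>0$, at any load $\alpha>1$.*

*(a) Whp, $\mathcal D(y)\le CN/\log N$ for all $y\in\mathbb R^P$ simultaneously. The bound is achieved by modifying $o(N)$ neurons of the last hidden layer.*

*(b) For any labels $Y_2$, minimum-perturbation solutions have $F\to0$ in probability.*

*(c) Suppose that, given $(W_1,a_1)$, the entries of $Y_2$ are independent. Suppose also that they are either Gaussian with a fixed variance $\sigma^2>0$, or uniformly bounded with variance at least $\sigma^2$. Then minimum-perturbation solutions have $\|a_2\|^2/N\to\infty$ in probability.*

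Part (c) covers a second task obtained from the first by adding arbitrarily weak noise. It also covers binary labels flipped with an arbitrarily small fixed probability. For such tasks, the generalization regime does not occur at any load.

### 4.2 Catastrophic Anterograde Interference at Every Load

A large readout need not imply a large test error. Sparse neurons are almost always silent, and sparse interpolators with bounded $V$ exist (SI 2). The next theorem shows that they are never optimal.

**Theorem 3.** *Consider model R with $\kappa>0$. For every $\alpha>1$, every $\rho$ and every $\sigma>0$, minimum-perturbation solutions have $V\to\infty$ in probability.*

Thus $\alpha_c=\infty$ for every $\gamma<1$, however close to one.

The proof compares two disorder samples. A small sparse population produces an almost Gaussian output. We substitute that output for the label noise $g$. A solution with bounded $V$ then becomes a network whose total output vanishes on the training set. Because the substituted noise is itself plastic, this can be done at strictly lower cost. A small adjustment, followed by a large rescaling of the readout, then fits any labels. This contradicts optimality.

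### 4.3 Finite $\lambda$

The replica calculation sends $N\to\infty$ before $\lambda\to\infty$. In the architecture for which it was derived, the generalization regime is also absent in that order.

**Proposition 4.** *Take one hidden layer with $\kappa>0$, and draw $(W_2,a_2)$ from Eq. (1) with $\beta=\lambda^2$. Let $N\to\infty$ and then $\lambda\to\infty$. For every $\alpha>1$, every $\rho$ and every $\sigma>0$, we have $F\to0$ and $\|a_2\|^2/N\to\infty$ in probability.*

## 5 Discussion

**Related Works.** The model, the two regimes and the formula for $\alpha_c$ are due to [3]. That analysis uses kernel renormalization [5], which has also been applied to nonlinear networks and to transfer learning [6]. Exact results on Bayesian interpolation are available for deep linear networks [7]. Sequential projections describe forgetting in linear regression [8]. They were recently extended to homogeneous deep networks, with local convergence guarantees [9]. Those works do not determine the global minimum perturbation of a ReLU network with $P\propto N$.

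The spectral problem behind Theorem 1 is a form of total least squares [10], with a transition of Baik–Ben Arous–Péché type [11]. Sparse codes have long been known to aid storage [12]. Van Meegen and Sompolinsky found them in Bayesian ReLU networks under mean-field scaling [13]. Here they arise in the standard scaling, driven by the perturbation penalty. The logarithmic gain has the same origin as the $\sqrt{\log n}$ Gaussian surface area of an intersection of $n$ halfspaces [14].

**Architecture.** What matters is whether the last hidden layer has a cheap way to shift thresholds. Centering the data removes this option in a shallow network. It does not do so in a deep one, because the first ReLU layer creates a common component. Theorem 2 is compatible with the two-layer simulations in [3]. The advantage of sparse storage is only logarithmic, and gradient descent need not find the global minimum.

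**Implications for CL in the Brain.** Within this model, pressure to preserve synapses favors storing new experience in a few highly selective cells. Theorem 3 suggests that a further constraint, such as a bound on readout strength, is needed to keep such storage from destroying generalization.

**Extensions and Limitations.** We treat two tasks, a teacher-generated first task and nearly orthogonal inputs. The forgetting bound allows one output offset. At equal widths we prove divergence of the readout, while divergence of the test error is proved only in model R. Theorem 1 leaves open the region $\gamma\le1/2$, $\alpha\ge4$. We do not prove a matching lower bound of order $N/\log N$.

# Supplementary Information

## SI 1. Notation and Standard Tools

The positive constants $C,c$ do not depend on $N$. We write $Q(t)=\mathbb P(\xi>t)$, and $\Psi(W)$ for the $P\times N$ matrix with rows $\psi^L(x_\mu)$. In model R, $W$ stands for $(\Delta,b)$ and $\Psi(W)=\phi(Z+\Delta+\mathbf1b^\top)/\sqrt N$. Rows are denoted $Z_\mu$ and columns $Z_{\cdot i}$. Gaussian tail estimates give
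$$\nu(b)\asymp\frac{Q(-b)}{1+\max(-b,0)^2},\qquad \mathbb E\phi(\xi-t)^4\asymp\frac{Q(t)}{t^4}\quad(t\ge1).\tag{S1}$$

We use the following facts [15].

- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean or median by $s$ with probability at most $2e^{-s^2/2}$. The same holds, with other constants, for convex Lipschitz functions of independent bounded variables.
- If a set has Gaussian measure at least $e^{-u^2}$, with $u\ge1$, then its $(Cu+s)$-neighborhood has measure at least $1-e^{-s^2/2}$.
- For a locally Lipschitz function $U$ of a standard Gaussian vector and $q\ge2$,
$$\|U-\mathbb EU\|_{L^q}\le C\sqrt q\,\big\||\nabla U|\big\|_{L^q}.\tag{S2}$$

We also use that a $P\times N$ matrix with independent, centered, uniformly sub-Gaussian entries has operator norm $O(\sqrt N)$ whp.

## SI 2. Sparse Modules

A *module* is a set of $n$ neurons, with $n$ even and a common threshold $t\ge1$. Put $p=Q(t)$. Its output is
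$$M(z)=\frac1{\sqrt{n\nu(-t)}}\sum_{i=1}^n(-1)^i\phi(z_i-t).$$
Call $z$ *regular* if, for each parity of $i$, between $np/4$ and $np$ coordinates exceed $t$.

**Lemma 1.** *If $z$ is regular and $r\in\mathbb R$, there is $\Delta\ge0$, supported on $\{i:z_i>t\}$, such that*
$$M(z+\Delta)=r,\qquad \|\Delta\|^2\le\frac{C(r-M(z))^2}{t^2},\qquad\|\Delta\|_\infty\le\frac{C|r-M(z)|}{\sqrt{np}}.$$
*A standard Gaussian $z$ is regular with probability at least $1-4e^{-cnp}$. Moreover $\mathbb EM=0$, $\mathbb EM^2=1$, and $\mathbb EM^4\le C$ if $np\ge1$. As $np\to\infty$, the law of $M$ tends to $\mathcal N(0,1)$ in quadratic Wasserstein distance.*

*Proof.* Take the $k\ge np/4$ active neurons whose sign is that of $r-M(z)$. Raise each by $|r-M(z)|\sqrt{n\nu(-t)}/(\sqrt2k)$. No kink is crossed, so the output becomes exactly $r$. The bounds follow from $\nu(-t)\asymp p/t^2$. The remaining claims follow from Chernoff's inequality, Eq. (S1) and Lyapunov's central limit theorem. ∎

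**Proof of Theorem 2(a).** Take $n=2\lceil N^{0.95}\rceil$ and $p=N^{-0.9}$, so that $t^2\sim1.8\log N$. Set the readout to zero outside the module. Since the readout can be rescaled, it suffices to produce every target $r$ with $\|r\|_\infty\le1$.

*Model R.* Set the module's biases to $-t$, at cost $O(n\log N)$. Whp all rows are regular and $\sum_\mu M(Z_\mu)^2\le2P$. Lemma 1, applied to each row, gives total cost $O(N/\log N)$. The same argument fits any $y$ with $\|y\|^2=O(N)$ without rescaling, and then $V=1$.

*Model E.* Write $\psi_\mu=\psi^{L-1}(x_\mu)$ at $W_1$. The ReLU correlation map $k\mapsto(\sqrt{1-k^2}+k(\pi-\arccos k))/\pi$ is 1-Lipschitz and sends $[0,1)$ into $(0,1)$. Bernstein's inequality, applied layer by layer, therefore gives a constant $k\in(0,1)$ such that whp
$$\psi_\mu\cdot\psi_{\mu'}=k+(1-k)\delta_{\mu\mu'}+O(N^{-1/4})\quad\text{for all }\mu,\mu'.$$
Condition on this event. Let $\bar\psi$ be the average of the $\psi_\mu$, and let $e_\mu=\psi_\mu-\bar\psi$. Up to errors $O(N^{-1/4})$, we have $\bar\psi\cdot\psi_\mu=k$ and $e_\mu\cdot\psi_{\mu'}=e_\mu\cdot e_{\mu'}=(1-k)\delta_{\mu\mu'}$.

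Let $w_i$ be the incoming weights of module neuron $i$, and put $z_{\mu i}=w_i\cdot e_\mu/\|e_\mu\|$. Each $z_\mu$ is a standard Gaussian vector, and different rows have correlation $O(N^{-1/4})$. Whp the following hold.

1. All rows are regular, and all $|z_{\mu i}|$ and $|w_i\cdot\bar\psi|$ are $O(\sqrt{\log N})$.
2. $\sum_\mu M(z_\mu)^2\le2P$. Indeed, Hermite expansion gives ${\rm Cov}(M(z_\mu)^2,M(z_{\mu'})^2)=O(N^{-1/4})$ for $\mu\ne\mu'$, and Chebyshev's inequality applies.
3. Every set $S_i=\{\mu:z_{\mu i}>t-1\}$ has at most $N^{0.2}$ elements. To see this, consider $j\le20$ distinct coordinates of a column. Bounding their sum shows that all exceed $t-1$ with probability at most $N^{-0.9j+o(1)}$. Hence $\mathbb E|S_i|^{20}\le N^{2+o(1)}$. Markov's inequality and a union bound finish the argument.

Let $\Delta$ be given by Lemma 1, row by row. Then $\|\Delta\|_F^2\le CN/\log N$. Item 1 gives $|M(z_\mu)|\le C\sqrt{np}\log N$, so the entries of $\Delta$ are $O(\log N)$. By item 3, $\|\Delta_{\cdot i}\|\le CN^{0.1}\log N$.

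We realize $\Delta$ in two moves. First subtract $(w_i\cdot\bar\psi+t\sqrt{1-k})\,\bar\psi/k$ from $w_i$. This costs $O(\log N)$ and makes the preactivations
$$\sqrt{1-k}\,(z_{\mu i}-t)+O(N^{-1/4}\sqrt{\log N}).$$
Next add $\sum_{\mu\in S_i}c_\mu e_\mu$, chosen so that the preactivations on $S_i$ equal $\sqrt{1-k}\,(z_{\mu i}+\Delta_{\mu i}-t)$ exactly. The matrix of this linear system is within $O(N^{-0.05})$ of $(1-k)I$ in operator norm. So both the coefficient vector and the added weight vector have norm at most $C\|\Delta_{\cdot i}\|+1$.

Outside $S_i$, the second move changes each preactivation by $O(N^{-1/4}N^{0.1}N^{0.1}\log N)=o(1)$. These preactivations therefore stay negative. The module now outputs a fixed nonzero multiple of $r$, at cost at most $C(n\log N+\|\Delta\|_F^2)=O(N/\log N)$. ∎

## SI 3. Stability of the Representation

The difficulty is that a weight change of norm $\sqrt N$ can shift every threshold by order one. We therefore treat the thresholds as free parameters.

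Fix the input matrix $X$ of one task. In model R, take $L=1$, $X=I$ and $W^1_1=Z^\top$. For $s=(s^1,\dots,s^L)\in\mathbb R^{NL}$, define
$$A^0=X,\qquad H^l=A^{l-1}(W_1^l)^\top+\mathbf1(s^l)^\top,\qquad A^l=\Pi\phi(H^l)/\sqrt N .$$
Let $r^l\in\mathbb R^P$ be the vector of squared row norms of $A^l$, and let $\bar r^l$ be its average. Primes denote evaluation at $s'$.

**Lemma 2.** *Fix $K$. Whp, for all $l$ and all $s,s'$ of norm at most $K\sqrt N$ with $\|s-s'\|_\infty\le\delta\le1$,*
$$\|A^l\|_{\rm op}+\|\Pi r^l\|\le C,\qquad \bar r^l\ge c,\qquad \|A^l-A'^l\|_{\rm op}+\|\Pi(r^l-r'^l)\|\le C\delta^c .$$

*Proof.* The claim holds for $l=0$. Assume it for layer $l-1$, and condition on the layers below $l$. Fix $s,s'$. Write $A,r$ for $A^{l-1},r^{l-1}$, write $H$ for $H^l$, and write $s_i$ for $s^l_i$. Let $\epsilon=C\delta^c$ bound $\|A-A'\|_{\rm op}$, $\|\Pi(r-r')\|$ and $\delta$. All but $O(1)$ rows have $r_\mu,r'_\mu\ge c/2$. Call the other rows exceptional.

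We first control
$$A^l=\Pi\phi(H)/\sqrt N\qquad\text{and}\qquad y^l=\Pi\phi(H)^2\mathbf1/N,$$
where the square is entrywise.

*Step 1: means.* For $j=1,2$, put $m_j(r,s)=\mathbb E\phi(\sqrt r\,\xi+s)^j$ and $E_{\mu i}=m_j(r_\mu,s_i)-m_j(\bar r,s_i)$. Then $\Pi\,\mathbb E\phi(H)^j=\Pi E$.

The derivative $\partial_rm_j$ and its gradient are bounded, uniformly in $s$, for $r$ in compact subsets of $(0,\infty)$. On nonexceptional rows this gives
$$|E_{\mu i}|\le C|(\Pi r)_\mu|,\qquad |E_{\mu i}-E'_{\mu i}|\le C|(\Pi(r-r'))_\mu|+C\epsilon|(\Pi r)_\mu| .$$
On exceptional rows, use that $m_j$ is $C(1+|s|)$-Lipschitz in $(\sqrt r,s)$, and that $\sqrt{r_\mu}$ and $\sqrt{\bar r}$ change by at most $\epsilon$. Altogether,
$$\|E\|_F\le C\sqrt N,\qquad \|E-E'\|_F\le C\epsilon\sqrt N.$$
So the means of $A^l$ and $y^l$ are $O(1)$, in operator and Euclidean norm respectively, and change by $O(\epsilon)$.

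*Step 2: fluctuations of $A^l$.* A column of $H$ is $x=Aw+s_i\mathbf1$, with $w$ standard Gaussian. For a unit vector $v$, the function $v\cdot\phi(x)$ is $C$-Lipschitz in $w$. For $\epsilon\le1$, we claim that $U=v\cdot(\phi(x)-\phi(x'))$ satisfies
$$\|U-\mathbb EU\|_{L^q}\le C\epsilon^{1/6}\sqrt q,\qquad q\ge2.\tag{S3}$$

Put $\eta=\epsilon^{1/3}$, and split the coordinates of $v$ at magnitude $\eta^2/\sqrt q$. There are at most $q/\eta^4$ large coordinates. The norm of $x-x'$ on these coordinates is $\epsilon$-Lipschitz in $w$ and has second moment at most $2\epsilon^2q/\eta^4$. Their contribution to $U$ therefore has $L^q$ norm at most $C\eta\sqrt q$.

Now let $v$ denote the remaining part, and put $\zeta(t)=\max(2-|t|/\eta,0)$. Since
$$|\mathbb 1(t>0)-\mathbb 1(t'>0)|\le\zeta(t)+|t-t'|/\eta,$$
we have
$$|\nabla U|\le C\epsilon+C\|v\odot\zeta(x)\|+C\|v\odot(x-x')\|/\eta .$$
The second term has second moment at most $C\eta+C\|v\|_\infty^2\le C\eta$, and Lipschitz constant at most $C\eta/\sqrt q$. Its $L^q$ norm is thus $O(\sqrt\eta)$. In the same way, the third term has $L^q$ norm $O(\epsilon/\eta)$. Equation (S2) now gives Eq. (S3).

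The columns are independent. Take nets of the two unit spheres. For all large $T$, the fluctuation of $A^l-A'^l$ then has operator norm at most $T\epsilon^{1/12}$, except with probability $\exp(-cT^2\epsilon^{-1/6}N)$. The fluctuation of $A^l$ itself has norm at most $T$, except with probability $\exp(-cT^2N)$. This last bound also covers $\epsilon>1$.

*Step 3: fluctuations of $y^l$.* The derivative of $\phi^2$ is Lipschitz. For a unit vector $v$, the gradient of $v\cdot(\phi(H)^2-\phi(H')^2)\mathbf1/N$ with respect to $W_1^l$ has norm at most
$$\frac CN\Big(\epsilon\,\|{\rm diag}(v)H'\|_F+\|{\rm diag}(v)(H-H')\|_F\Big).$$
Its $L^q$ norm is at most $C\epsilon(\sqrt N+\sqrt q)/N$. Apply Eq. (S2) with $q=T\epsilon^{-1/2}N$, then Markov's inequality and a net. The fluctuation of $y^l-y'^l$ has norm at most $CT\sqrt\epsilon$, except with probability $e^{-q/2}$. The same calculation, with $\epsilon$ replaced by a constant, bounds $y^l$.

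*Step 4: uniformity.* The grid $2^{-j}\mathbb Z^{NL}$ has at most $e^{CN(j+1)}$ points in the ball of radius $K\sqrt N$. For pairs of grid points at sup-distance $O(2^{-j})$, the failure probabilities above are at most $\exp(-T'2^{cj}N)$, with $T'$ as large as we wish. So whp the bounds hold for all such pairs and all $j$. Round $s,s'$ toward zero on successive grids and sum the increments. By continuity, $A^l$ and $y^l$ are uniformly bounded and uniformly Hölder on the ball.

*Step 5: row norms.* Let $m=\phi(H)^\top\mathbf1/P$. Then
$$\Pi r^l=y^l-2A^lm/\sqrt N .$$
Whp, uniformly on the ball, $\|H\|_F\le CN$ and $\|H-H'\|_F\le C\epsilon N$. Hence $\|m\|\le C\sqrt N$ and $\|m-m'\|\le C\epsilon\sqrt N$. This proves the bounds on $\Pi r^l$.

Finally, at least half of the $|s_i|$ are at most $2K$. For each such column,
$$\mathbb E\|\Pi\phi(x)\|^2\ge\sum_\mu{\rm Var}\,\phi(x_\mu)-C\ge cP.$$
The function $\|\Pi\phi(H)\|_F$ is $C$-Lipschitz in $W_1^l$. So $\bar r^l\ge c$ except with probability $e^{-cN^2}$. A fixed fine grid and the Hölder bound make this uniform. ∎

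**Lemma 3.** *There is $c_0>0$ with the following property. For all $\delta,R>0$ there is $\epsilon>0$ such that whp, for every $W$ with $\|W-W_1\|^2\le\epsilon N$:*

*(i) $\|\Psi(W)-\Psi(W_1)\|_F\le C\|W-W_1\|$ and $\|\Pi\Psi(W)\|_{\rm op}\le C$;*

*(ii) $\|\Pi(\Psi(W)-\Psi(W_1))a_1\|^2\le\delta N$;*

*(iii) for labels as in Theorem 2(c), $\|\Psi(W)a-Y_2\|^2\ge c_0N$ whenever $\|a\|^2\le RN$.*

*Proof.* Put $d=\|W-W_1\|\le\sqrt N$. In model E, whp $\|W^l\|_{\rm op}\le C\sqrt N$ for $l\ge2$. By induction, the preactivation vector of each example in each layer moves by at most $Cd$. This proves the Frobenius bound in (i). In model R, that bound follows directly from Eq. (2).

In model E, set $s^1(W)=0$. For $l\ge2$, let $s^l(W)$ be the average over examples of the preactivation vector in layer $l$. In model R, set $s(W)=b$. In both cases,
$$\|s(W)-s(W_1)\|\le Cd,\qquad \|s(W)\|\le K\sqrt N.$$
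For $l\ge2$, the true preactivation matrix differs from $H^l(s(W))$ by
$$(\Pi\Psi^{l-1}(W)-A^{l-1})(W^l)^\top+A^{l-1}(W^l-W_1^l)^\top ,$$
where $\Psi^{l-1}$ is the feature matrix of layer $l-1$. For $l=1$, the difference is $X(W^1-W^1_1)^\top$ or $\Delta$. Induction and Lemma 2 give
$$\|\Pi\Psi(W)-A^L(s(W))\|_F\le Cd/\sqrt N.$$
This completes (i).

Fix a small $\delta'>0$. Round $s(W)-s(W_1)$ toward zero on a grid fine enough that, by Lemma 2, $A^L$ changes by at most $\delta'/4$. For small $\epsilon$, at most $e^{\delta'N}$ rounded vectors occur, since each has squared norm at most $C\epsilon N$. Choose one representative $W$ for each. We obtain at most $e^{\delta'N}$ matrices $\Pi\Psi(W)$ that approximate all the others within $\delta'$ in operator norm. They depend only on $W_1$ and $X$.

For a representative, put $E=\Pi(\Psi(W)-\Psi(W_1))$. Then $\|E\|_F\le C\sqrt{\epsilon N}$ and $\|E\|_{\rm op}\le C$. Since $a_1$ is independent of $E$,
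$$\|Ea_1\|\le C\sqrt{\epsilon N}+C\sqrt{\delta'N}$$
except with probability $2e^{-2\delta'N}$. A union bound and the approximation property prove (ii).

For (iii), consider the span of $\mathbf1$ and the columns of a representative. The squared distance from $Y_2$ to this span has conditional mean at least $\sigma^2(P-N-1)$. By concentration, the distance is at least $c\sqrt N$, except with probability $e^{-cN}$. After a union bound,
$$\|\Psi(W)a-Y_2\|\ge c\sqrt N-\delta'\|a\|.$$
Take $\delta'$ small. ∎

**Proof of Theorem 2(b,c).** By part (a), minimum-perturbation solutions have cost $o(N)$. Apply Lemma 3(ii) to $X_1$ and Lemma 3(iii) to $X_2$. ∎

## SI 4. Divergence of the Test Error

Work in model R with $\kappa>0$. Fix $R$, and let $C_0$ exceed the constant in Theorem 2(a). Call $(\Delta,b,a)$ *admissible* if its cost is at most $C_0N/\log N$ and $V\le R$. Write $f(\Delta)=\Psi(\Delta,b)a$.

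The first lemma says that threshold shifts alone cannot fit the labels.

**Lemma 4.** *There are $\epsilon,c_0>0$ such that whp $\|(f(0)-Y_2)_G\|^2\ge c_0N$ for every admissible triple and every set $G$ of at least $(1-\epsilon)P$ examples.*

*Proof.* Fix a large $b_*$ and let $J=\{i:|b_i-b_i^0|>b_*\}$. Then $|J|\le CN/(b_*^2\log N)$. For $i\in J$, the column $\phi(Z_{\cdot i}+b_i)$ lies in the span of $\mathbb 1_S$ and $Z_{\cdot i}\odot\mathbb 1_S$. Here $S$ is one of the $P+1$ upper level sets of $Z_{\cdot i}$.

Let $\mathcal U$ be the span of these vectors, the vector $\mathbf1$, all columns of $\Psi(W_1)$, and the coordinate vectors outside $G$. For small $\epsilon$, its codimension is at least $(\alpha-1)N/2$. Given $(Z,b^0)$, the number of possible $\mathcal U$ is at most
$$\exp\big(CN/b_*^2+CN\epsilon\log(1/\epsilon)\big).\tag{S4}$$

Let $\chi_b(z)=(\phi(z+b)-\mathbb E\phi(\xi+b))/\sqrt{\nu(b)}$. Then $f(0)-\rho Y_1\in\mathcal U+\mathcal K$, where $\mathcal K$ consists of the vectors
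$$\sum_id_i\,(\chi_{b_i}-\chi_{b_i^0})(Z_{\cdot i})$$
with $\|d\|^2\le R$, $\|b-b^0\|_\infty\le b_*$ and $\|b-b^0\|^2\le CN/\log N$.

We show that $\mathcal K$ has Gaussian width $o(N)$. Define
$$T_i=\int_{b_i^0-b_*}^{b_i^0+b_*}\big(g\cdot\partial_s\chi_s(Z_{\cdot i})\big)^2ds .$$
Two applications of Cauchy–Schwarz give, for $k\in\mathcal K$,
$$(g\cdot k)^2\le R\sum_i|b_i-b_i^0|\,T_i .$$
By Eq. (S1), $\mathbb E(\partial_s\chi_s(\xi))^2\le{\rm Var}(\phi'(\xi+s))/\nu(s)\le C(1+s^2)$. Hence $\mathbb E[T_i\mid b^0]\le CP(1+(b_i^0)^2)$. For fixed $K$ and $|b^0_i|\le K$, we also have $\mathbb E[T_i^2\mid b^0]\le C_KP^2$. Splitting the sum at $|b_i^0|=K$ yields
$$\mathbb E\sup_{k\in\mathcal K}(g\cdot k)^2\le \frac{C_KN^2}{\sqrt{\log N}}+CN^2\,\mathbb E\big[1+(b_1^0)^2;\ |b^0_1|>K\big].$$
Let $N\to\infty$ and then $K\to\infty$. It follows that, whp over $(Z,b^0)$, we have $\mathbb E_g\sup_{\mathcal K}g\cdot k=o(N)$.

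Fix $\mathcal U$, and let $g_\perp$ be the projection of $g$ onto $\mathcal U^\perp$. Then
$${\rm dist}(\sigma g,\mathcal U+\mathcal K)\ge\sigma\|g_\perp\|-\sup_{k\in\mathcal K}\frac{g_\perp\cdot k}{\|g_\perp\|}.$$
By Jensen's inequality, $\mathbb E_g\sup g_\perp\cdot k\le\mathbb E_g\sup g\cdot k=o(N)$. The median of the distance is therefore at least $\sigma\sqrt{(\alpha-1)N}/2$. The distance is $\sigma$-Lipschitz in $g$, so it exceeds half this value except with probability $2e^{-(\alpha-1)N/32}$. For large $b_*$ and small $\epsilon$, this beats the count in Eq. (S4). ∎

The second lemma says that bounded test variance limits the sensitivity on most examples.

**Lemma 5.** *For every $\epsilon>0$ there is $K$ such that whp every admissible triple has a set $G$ of at least $(1-\epsilon)P$ examples with the following property. For $\mu\in G$, the map $\tau\mapsto f_\mu(\tau\Delta)$ is $K\sqrt{\log N}\,\|\Delta_\mu\|$-Lipschitz on $[0,1]$.*

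*Proof.* Discard the rows with $\|\Delta_\mu\|>K_1/\sqrt{\log N}$. For large $K_1$, there are at most $\epsilon P/3$ of them. On any other row, neuron $i$ can be active along the segment only if $Z_{\mu i}>s_i$, where $s_i=-b_i-K_1/\sqrt{\log N}$.

Chernoff's inequality, applied at dyadic values of $Q(s)$, shows that whp
$$\#\{\mu:Z_{\mu i}>s\}\le C(PQ(s)+\log N)\quad\text{for all }i,s.$$

Call $i$ *rare* if $PQ(s_i)\le\log N$. A rare neuron has $b_i\le-\sqrt{\log N}$. So either $|b_i-b_i^0|$ or $|b_i^0|$ is at least $\sqrt{\log N}/2$. Whp there are only $O(N/\log^2N)$ such neurons, and they can be active on only $O(N/\log N)$ rows. Discard those rows too.

Every other neuron has $s_i\le2\sqrt{\log N}$. By Eq. (S1), it satisfies $Q(s_i)\le CQ(-b_i)\le C\nu(b_i)\log N$. Therefore
$$\sum_\mu\frac1N\sum_{i\text{ not rare}}a_i^2\,\mathbb 1(Z_{\mu i}>s_i)\le CRP\log N .$$
For large $K$, the $\mu$-th term is at most $K^2\log N/2$ on all but $\epsilon P/3$ rows. Cauchy–Schwarz completes the proof. ∎

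**Proof of Theorem 3.** Let $\mathcal D^*=\sup_y\mathcal D(y)$, and let $d_N$ be a median of $\mathcal D^*$. By Theorem 2(a), $d_N\le CN/\log N$. The function $\sqrt{\mathcal D^*}$ is a supremum of distances from $(Z,b^0)$ to fixed sets, so it is Lipschitz. Hence $\mathcal D^*=d_N+o(N/\log N)$ whp.

Suppose that, along a subsequence, a minimum-perturbation solution with $V\le R$ exists with probability bounded away from zero. We will show that $\mathcal D^*<d_N$ whp, which is a contradiction. Below, $\eta>0$ is a small constant, and $c_1,C_1,C_2$ do not depend on it.

*Step 1: shrink the solution.* Take $\epsilon$ from Lemma 4 and $G$ from Lemma 5. Since $f(\Delta)=Y_2$, the two lemmas give
$$\sum_{\mu\in G}\|\Delta_\mu\|^2\ge\frac{c_1N}{\log N}.$$
Multiply these rows of $\Delta$ by $1-\eta$, and call the resulting weights $W$. Their cost is at most $d_N-(\eta c_1-o(1))N/\log N$. By Lemma 5,
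$$\|\Psi(W)a_2-Y_2\|^2\le C_1\eta^2N.$$

*Step 2: remove the signal.* By Lemma 3(i,ii), $\Psi(W)a_1=Y_1+u\mathbf1+e$, with $|u|=o(\sqrt N)$ and $\|e\|=o(\sqrt N)$. By Lemma 3(i) and the law of large numbers at $W_1$, the vector $\Psi(W)\mathbf1$ has average at least $c\sqrt N$ and centered norm $O(\sqrt N)$. So some readout $a'=a_2-\rho a_1+o(1)\mathbf1$ satisfies
$$\|\Psi(W)a'-\sigma g\|^2\le2C_1\eta^2N .$$

*Step 3: free some neurons.* We have $\|b\|^2\le CN$, $V\le R$ and $\|a_1\|^2\le 2N$. Hence at least $N/4$ neurons satisfy $|b_i|+|a'_i|\le C$. Their columns in $\Psi(W)$ have norm $O(1)$. Deleting $n=2\lceil N^{1/4}\rceil$ of them changes the output by $O(n)$ in norm.

There are at most $N^n$ choices for the deleted set. Therefore, for some *deterministic* set $I$ of size $n$, the following statement holds with probability at least $cN^{-n}$:

> There is a network on the neurons outside $I$ with cost less than $d_N-\eta c_1N/(2\log N)$, whose output $f$ satisfies $\|f-\sigma g\|^2<3C_1\eta^2N$.

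This statement defines an open set in the Gaussian space of $(Z_{I^c},b^0_{I^c},g)$. Since $N^{1/7}\gg\sqrt{n\log N}$, the $N^{1/7}$-neighborhood of this set has probability tending to one. Moving the data by $N^{1/7}$ changes the square roots of the cost and of the squared error by $O(N^{1/7})$. Thus, *whp*, there is a network outside $I$ with
$$\text{cost}\le d_N-\frac{\eta c_1N}{3\log N},\qquad\|f-\sigma g\|^2\le4C_1\eta^2N.\tag{S5}$$
This conclusion depends only on the joint law of $(Z_{I^c},b^0_{I^c},g)$. It remains true when $g$ is replaced by any standard Gaussian vector independent of the other two variables.

*Step 4: make the noise plastic.* Turn $I$ into a module with $p=N^{-1/8}$, at cost $O(n\log N)$. Its outputs $M_\mu=M(Z_{\mu,I})$ are independent across examples and independent of the neurons outside $I$. By Lemma 1, we can couple them row by row to a standard Gaussian vector $\tilde g$ with $\mathbb E\|M-\tilde g\|^2=o(N)$. The pair $(M,\tilde g)$ is independent of the neurons outside $I$. Take the network given by Eq. (S5) for $\tilde g$.

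Given any $y$, choose $\Omega>\|y\|$ and set
$$r=(f-y/\Omega)/\sigma.$$
Whp, $\|r-M\|^2\le C\eta^2N$ for all $y$, and all rows of the module are regular. Lemma 1 moves the module's output to $r$ at cost at most $C_2\eta^2N/\log N$. A suitable readout of the whole network now produces $\Omega(f-\sigma r)=y$. Hence, whp,
$$\mathcal D^*\le d_N-\Big(\frac{\eta c_1}3-C_2\eta^2-o(1)\Big)\frac N{\log N}.$$
For small $\eta$, this contradicts the definition of the median. ∎

## SI 5. Finite $\lambda$

**Proof of Proposition 4.** The measure in Eq. (1) equals $\mathcal Z^{-1}e^{-\beta\|f-Y_2\|^2/2}d\pi$. Under $\pi$, the variables $a\sim\mathcal N(0,I)$ and $W\sim\mathcal N\big(\frac\lambda{1+\lambda}W_1,\frac1{1+\lambda}I\big)$ are independent.

*Step 1: for each $\epsilon>0$, $\mathcal Z\ge e^{-\epsilon\lambda N}$ with probability tending to one in the double limit.*

Reserve a module of large fixed size $n$, with $p=n^{-1/2}$. Let $f^\circ$ be the output of the other neurons. Take $K$ large, independently of $n$ and $\lambda$. With probability as close to one as we wish, the event $\|Y_2-f^\circ\|^2\le KN$ has $\pi$-mass at least $1/2$.

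For each such $f^\circ$, make the module output $Y_2-f^\circ$. First move each irregular row to a fixed regular point with $M=0$ and entries $O(t)$. Then apply Lemma 1 to every row. By the law of large numbers, the cost is at most
$$C\Big(\frac{1+K}{\log n}+nt^2e^{-c\sqrt n}\Big)N+o(N).$$
For large $n$, this is less than $\epsilon N/4$.

Place a box around this point, with side $1/\lambda$ in the module's $n(P+1)$ weights and side $\sqrt N/\lambda$ in its $n$ readouts. Inside the box, $\beta\|f-Y_2\|^2\le C_nN$. Its $\pi$-mass is at least $\exp(-(\epsilon\lambda/2+C_n\log\lambda)N)$. This proves the claim for large $\lambda$.

*Step 2: consequences.* By Step 1, the Gibbs measure is at most $e^{\epsilon\lambda N}\pi$. It also gives vanishing mass to $\{\|f-Y_2\|^2>4\epsilon N/\lambda\}$.

Let $\tilde W$ be a sample from $\pi$. Averaged over $W_1$, its entries are independent centered Gaussians with variance in $[3/4,1]$, independent of $a_1$ and $g$. By homogeneity, Lemma 3 applies around $\tilde W$. Moreover,
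$$\mathbb E\|\Psi(\tilde W)a_1-Y_1\|^2\le CN/\lambda.$$

Fix $\delta,R$, and choose $\epsilon$ so that Lemma 3 applies with $4\epsilon$. Let $\mathcal G$ be the set of $\tilde W$ around which its conclusions hold and for which $\|\Psi(\tilde W)a_1-Y_1\|^2\le\delta N$. With probability tending to one, $\pi(\mathcal G)\ge1/2$. Gaussian concentration then gives
$$\pi\big({\rm dist}(W,\mathcal G)>2\sqrt{\epsilon N}\big)\le2e^{-2\epsilon\lambda N}.$$
So a Gibbs sample lies within $2\sqrt{\epsilon N}$ of $\mathcal G$. Lemma 3 yields $F\le C\delta$ and $\|a_2\|^2>RN$. ∎

## SI 6. The Transition in Shallow Networks

Let $\kappa=0$, and define
$$B=\frac{\phi(Z)-\mathbb E\phi(\xi)}{\sqrt{\bar\nu N}},\qquad S=B^\top B,\qquad y=\rho Ba_1+\sigma'g,\qquad \sigma'=\sigma/\sqrt{\bar\nu}.$$
Then
$$\Psi(W_1)a-Y_2=\sqrt{\bar\nu}\,(Ba-y)+\mathbb E\phi(\xi)\,\frac{\mathbf1\cdot(a-\rho a_1)}{\sqrt N}\,\mathbf1.\tag{S6}$$

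The entries of $\sqrt NB$ are independent, standardized and sub-Gaussian. We use the following results [16]. The spectrum of $S$ converges to the Marchenko–Pastur law, and its extreme eigenvalues converge to $(\sqrt\alpha\pm1)^2$. Fix $0<z<(\sqrt\alpha-1)^2$. For deterministic unit vectors $x,x'$,
$$x^\top(S-z)^{-1}x'-m(z)\,x\cdot x'\to0$$
in probability. Here $m(z)=\lim N^{-1}{\rm Tr}(S-z)^{-1}$ solves $1/m=-z+\alpha/(1+m)$. The analogous statement holds for $BB^\top$.

Put $\tau=zm(z)$. As $z$ increases to the spectral edge, $\tau$ increases from $0$ to $\sqrt\alpha-1$, and
$$z=\frac{\tau(\alpha-1-\tau)}{1+\tau}.$$
Let $\tau_*=\min\{\sigma'^2/\rho^2,\sqrt\alpha-1\}$, and let $z_*$ be the corresponding value of $z$. The hypothesis of Theorem 1 says that $\tau_*<1$. The claimed limit of $\mathcal D(Y_2)/N$ is $\bar\nu z_*$ in both cases.

**Step 1: a quadratic inequality.** For $u\in\mathbb R$, let
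$$\mathcal Q_u(a)=\|Ba-y-u\mathbf1\|^2-z\|a\|^2.$$
Its minimizer is $a^*=(S-z)^{-1}B^\top(y+u\mathbf1)$. Its minimum is the quadratic form of $I-B(S-z)^{-1}B^\top=-z(BB^\top-z)^{-1}$ at $y+u\mathbf1$. Taking traces gives
$$\mathcal Q_u(a^*)=N(\alpha-1-\tau)(\sigma'^2-\rho^2\tau+u^2)+o(N)(1+u^2).\tag{S7}$$

Let $J$ be a fixed set of $k$ neurons, and let $z<z_*$. The $J\times J$ block of $(S-z)^{-1}$ is $mI+o(1)$. Hence, for all $x$,
$$z\|x_J\|^2\le(\tau+o(1))\,x^\top(S-z)x .$$
Also $\|a^*\|^2\le CN(1+u^2)$, and exchangeability gives $\|a^*_J\|^2=o(N)(1+u^2)$. Since $\tau<\tau_*<1$, we obtain
$$\mathcal Q_u(a)-z\|a_J\|^2\ge\mathcal Q_u(a^*)+c\,(a-a^*)^\top(S-z)(a-a^*)-o(N)(1+u^2).$$

If $\alpha<\alpha_c$, then $\sigma'^2-\rho^2\tau$ stays bounded away from zero as $z\uparrow z_*$. If $\alpha>\alpha_c$, it is nonnegative, and $S-z$ stays bounded away from zero. So there are constants $c_0,C_0$ with the following property. Define
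$$\Gamma(a)=\begin{cases}c_0N,&\alpha<\alpha_c,\\ c_0\max(\|a\|^2-C_0N,0),&\alpha>\alpha_c.\end{cases}$$
For every $\eta>0$, whp, for all $a,u$,
$$\|(Ba-y-u\mathbf1)_G\|^2\ge z_*(\|a\|^2+\|a_J\|^2)+\Gamma(a)-\eta(\|a\|^2+N),\tag{S8}$$
where $G$ is the set of all rows. By continuity in the load, Eq. (S8) also holds for any fixed $G$ of size $\lceil(1-\epsilon)P\rceil$, provided $\epsilon$ is small in terms of $\eta$.

**Step 2: uniformity in $G$ and $J$.** Let $\mathcal T(a)$ be the positive part of the right side of Eq. (S8), and consider
$$\inf_{a,u}\frac{\|(Ba-y-u\mathbf1)_G\|-\sqrt{\mathcal T(a)}}{\sqrt{\|a\|^2+N}} .$$
On the high-probability set $\{\|B\|_{\rm op}\le C,\ \|a_1\|^2\le2N\}$, this is a $C/\sqrt N$-Lipschitz function of $(Z,a_1,g)$. Extend it to the whole space with the same Lipschitz constant. Its median is nonnegative, so it falls below $-\eta$ with probability at most $2e^{-c\eta^2N}$.

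By exchangeability, the same bound applies to every pair $(G,J)$. There are at most $e^{CN\epsilon\log(1/\epsilon)}N^k$ pairs. Thus, for small $\epsilon$ and any fixed $k$, Eq. (S8) holds with $C\eta$ in place of $\eta$, simultaneously for all $|G|\ge(1-\epsilon)P$ and $|J|\le k$.

**Step 3: lower bound on the cost.** Let $(\Delta,a)$ interpolate $Y_2$ with $\|\Delta\|_F^2\le KN$. Then $\|\Pi\Psi(W)\|_{\rm op}\le C$ and $\|\Pi Y_2\|^2\ge cN$, so $\|a\|^2\ge cN$. Put $J=\{i:a_i^2>\|a\|^2/k\}$.

A neuron that is active somewhere between $Z_\mu$ and $Z_\mu+\Delta_\mu$ has $Z_{\mu i}>-\eta$ or $|\Delta_{\mu i}|\ge\eta$. We bound the squared readout weight that these two types carry outside $J$.

On all but $\epsilon P/2$ rows, $\|\Delta_\mu\|^2\le CK/\epsilon$. On those rows, the second type carries at most $CK\|a\|^2/(\epsilon\eta^2k)$.

For the first type, the centered matrix of indicators has operator norm $O(\sqrt N)$. Therefore
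$$\sum_\mu\Big(\sum_{i\notin J}a_i^2\,[\mathbb 1(Z_{\mu i}>-\eta)-Q(-\eta)]\Big)^2\le\frac{CN\|a\|^4}k .$$

Take $k$ large. There is then a set $G$ of at least $(1-\epsilon)P$ rows on which the squared gradient of the output along the segment is at most
$$\frac{\|a\|^2+\|a_J\|^2+C\eta\|a\|^2}{N}.$$
Combining this with Eqs. (S6) and (S8) gives
$$\frac{\|\Delta\|_F^2}{\bar\nu N}\ge z_*+\frac{\Gamma(a)}{3\|a\|^2}-C\eta .\tag{S9}$$

**Step 4: upper bound on the cost.** If $\alpha>\alpha_c$, let $a^\circ=a^*$ at $z=z_*$ and $u=0$. By Eq. (S7), $\mathcal Q_0(a^\circ)=o(N)$, which also implies $\|a^\circ\|^2\ge cN$. If $\alpha<\alpha_c$, project an independent standard Gaussian vector onto the eigenvectors of $S$ with eigenvalue below $z_*+\eta$. Let $a^\circ$ be a large constant multiple of this projection.

In both cases, set $a=a^\circ+\eta\xi'$, with $\xi'$ another independent standard Gaussian vector. Whp,
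$$\|Ba-y\|^2\le(z_*+C\eta)\|a\|^2 .$$
Given $Z$, the vectors $a$, $a-\rho a_1$ and $Ba-y$ are centered Gaussians with bounded covariance. Their entries are therefore $O(\log N)$ whp. Subtracting the average of $a-\rho a_1$ from each entry of $a$ changes $a$ by $O_{\mathbb P}(1)$ in norm. It also removes the last term in Eq. (S6). Call the remaining residual $e$.

Define
$$\Lambda_\mu=\frac2N\sum_ia_i^2\,\mathbb 1(Z_{\mu i}>N^{-1/4}),\qquad\Delta_{\mu i}=-\frac{e_\mu}{\Lambda_\mu}\sqrt{\frac2N}\,a_i\,\mathbb 1(Z_{\mu i}>N^{-1/4}).$$
The independent component $\eta\xi'$ ensures that whp every $\Lambda_\mu\ge c$. Hence $|\Delta_{\mu i}|=O(\log^2N/\sqrt N)$. No kink is crossed, and the fit is exact at cost $\sum_\mu e_\mu^2/\Lambda_\mu$.

The operator norm bound for the centered indicators gives
$$\sum_\mu\Big(\Lambda_\mu-2Q(N^{-1/4})\frac{\|a\|^2}N\Big)^2\le C\log^4N .$$
So $\Lambda_\mu=(1+o(1))\|a\|^2/N$ on all but $O(\log^6N)$ rows, and those rows contribute $o(N)$ to the cost. Thus $\mathcal D(Y_2)\le\bar\nu(z_*+C\eta)N$ whp.

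**Conclusion.** Letting $\eta\to0$ in Steps 3 and 4 proves $\mathcal D(Y_2)/N\to\bar\nu z_*$. Equation (S9) then forces $\Gamma(a_2)/\|a_2\|^2\to0$ for every minimum-perturbation solution. For $\alpha<\alpha_c$, this means $\|a_2\|^2/N\to\infty$. For $\alpha>\alpha_c$, it means $\|a_2\|^2\le2C_0N$ whp. This proves Theorem 1. ∎
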